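# Limits of Exact and Approximate Message Passing for Competing Spreading Processes on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When two mutually exclusive spreading processes reach a node in the same time step, the model has to settle the tie. Sun, Saad and Lokhov settle it by resampling. Their exact equations on trees cost $O(NT^{2c})$ for $N$ nodes, horizon $T$ and maximum degree $c$, and they found no low-complexity form. We determine how far this can be improved.

We give exact message-passing equations of cost $O(NT3^c)$, or $O(NTc2^c)$ for uniform rates. For almost all rates we prove, unconditionally, that every exact scheme which continuously summarizes the past at a node of degree $c$ needs $\Omega(3^c)$, respectively $\Omega(c2^c)$, real variables. For all fixed rational uniform rates in $(0,1)$, exact inference on trees of unbounded degree is #P-hard, even with deterministic seeds. Within a natural family of tie rules, the only ones that escape this hardness are those that toss a coin between the two processes.

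Finally, for fixed uniform rates, additive error $\varepsilon$ can be guaranteed on trees with $NTc^3e^{O(\sqrt{\log(N/\varepsilon)})}$ operations. For rational rates the square root is optimal, unless the permanent of dense matrices can be computed in subexponential time.

## I. Introduction

Rival products, opinions and pathogen strains often spread through the same population, and an individual who adopts one is closed to the other. To forecast such a competition, one needs the probability that a given node holds a given status at a given time. These marginals are also the input to seeding and containment algorithms.

For a single epidemic, dynamic message-passing (DMP) equations give the marginals exactly on trees, with a few variables per edge [2,3]. They can be derived from dynamic belief propagation (DBP), whose variables are whole trajectories [3,4]. Similar equations describe competing infections in continuous time, where ties do not occur [5]. For general dynamics, matrix-product messages offer an approximation [6].

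Sun, Saad and Lokhov [1] studied two mutually exclusive processes in discrete time. In their model, a node that is reached by both processes at once repeats its random draw. They adopted this rule for simplicity, but it destroys the factorization over neighbors on which DMP rests. They were left with exact DBP equations of cost $O(NT^{2c})$, and with approximate DMP equations of cost $O(|E|T)$ that carry no error bound. It remained open whether the obstacle lies in the derivation or in the model.

Earlier hardness results do not decide this. Those for SIR epidemics [7] and asynchronous bootstrap percolation [8] use graphs with cycles. For independent cascades, exact inference takes a linear number of operations on all graphs of bounded treewidth [9]. That work also bounds the size of exact summaries from below, but in terms of the treewidth.

*Our first contribution is to find the size of exact DMP equations for the model of [1], up to a constant factor.* A node of degree $c$ needs $\Theta(3^c)$ variables for generic rates and $\Theta(c2^c)$ for generic uniform rates. The lower bounds allow nonlinear and time-dependent equations.

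*Our second contribution is a dichotomy for tie rules.* If a coin awards each tie to one of the processes, exact inference on trees costs $O(|E|T)$. If ties are ever resampled or ever leave the node susceptible, it is #P-hard, for all fixed rational parameters.

*Our third contribution is to find the cost of accuracy.* For fixed rational uniform rates, $b$ correct bits can be computed on trees in time $2^{O(\sqrt b)}$ times a polynomial. Making the constant in this exponent arbitrarily small would give subexponential algorithms for the permanent.

The lower bounds share one mechanism. Under resampling, the effect of a newly infected neighbor depends on how many neighbors are already infected. A signed pattern of arrival times can therefore act at one chosen count and cancel at all others, so that a single node can be programmed.

Several supporting tools are classical. Permanents appear in the order statistics of non-identical variables [10]. We also use Valiant's modular reduction [11], commutators as in [12], the reachability and observability argument of realization theory [13], Suzuki's recursive cancellation of error terms [14], and block interpolation [15].

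Section II defines the model and derives exact equations. Section III states the lower bounds for exact inference, and Sec. IV treats approximate inference. Section V is a summary. The remaining proofs are in the appendices.

## II. Model and Exact Message-Passing Equations

### A. Competitive processes and tie rules

Let $G=(V,E)$ be a tree with $N$ nodes and maximum degree $c$. Each node has status $S$, $A$ or $B$, and the last two are permanent. Initial statuses are independent, with probabilities $P^i_S(0),P^i_A(0),P^i_B(0)$. At each step a node $k$ of status $K\in\{A,B\}$ signals its neighbor $i$ with probability $\alpha^K_{ki}\in(0,1)$. The rates are *uniform* if they depend only on $K$.

Put $x_k=1/(1-\alpha^A_{ki})$ and $y_k=1/(1-\alpha^B_{ki})$. For a susceptible node $i$, let $X$ be the product of $x_k$ over its $A$-neighbors and $Y$ the product of $y_k$ over its $B$-neighbors. With $u_A=1/X$ and $u_B=1/Y$, both signals arrive with probability $\chi=(1-u_A)(1-u_B)$.

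A *tie rule* is a probability vector $(\lambda_A,\lambda_B,\lambda_S,\lambda_R)$. With these probabilities a tied node adopts $A$, adopts $B$, stays susceptible, or repeats the draw. Thus

$$
q_S=\frac{u_Au_B+\lambda_S\chi}{1-\lambda_R\chi},\qquad
q_A=\frac{(1-u_A)u_B+\lambda_A\chi}{1-\lambda_R\chi},
\tag{1}
$$

and symmetrically for $q_B$. The *resampling rule* of [1] is $\lambda_R=1$, for which

$$
q_S=\frac1{X+Y-1},\qquad q_A=\frac{X-1}{X+Y-1},\qquad q_B=\frac{Y-1}{X+Y-1}.
\tag{2}
$$

In complexity statements the initial probabilities are rational and $T$ is written in unary.

### B. Cavity recursion

Let $m^{k\to i}(\tau,K)$ be the probability that $k$ adopts $K$ at time $\tau$ when $i$ is deleted. Let $P_S^{k\to i}(t)$ be the probability that it is still susceptible at time $t$. Then $m^{i\to j}(0,K)=P^i_K(0)$ and

$$
m^{i\to j}(t+1,K)=P^i_S(0)\,
\mathbb E\Big[q_K(X_t,Y_t)\prod_{t'<t}q_S(X_{t'},Y_{t'})\Big],
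\tag{3}
$$

where the trajectories of the nodes $k\in\partial i\setminus j$ are drawn independently from their messages. Using all of $\partial i$ gives the marginals of $i$.

These are the DBP equations of [1]. They are exact because a susceptible node has no effect on its neighbors. Until $i$ is infected, its branches evolve independently, just as if it were deleted.

### C. Ties settled by a coin

Suppose $\lambda_S=\lambda_R=0$. Then $q_S=u_Au_B$ and $q_A=(1-u_A)(\lambda_A+\lambda_Bu_B)$, and the usual factorization [3,5] applies. Starting from $\phi_K^{k\to i}(-1)=0$, define

$$
\begin{aligned}
\phi_K^{k\to i}(t)&=(1-\alpha^K_{ki})\phi_K^{k\to i}(t-1)+m^{k\to i}(t,K),\\
\Theta_{rs}(t)&=\prod_{k\in\partial i\setminus j}\Big[P_S^{k\to i}(t)+(1-\alpha^A_{ki})^r\phi_A^{k\to i}(t)+(1-\alpha^B_{ki})^s\phi_B^{k\to i}(t)\Big].
\end{aligned}
$$

By independence, $\Theta_{rs}(t)$ is the expectation of $u_A(t)^ru_B(t)^s\prod_{t'<t}q_S$. Hence

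$$
m^{i\to j}(t+1,A)=P^i_S(0)\big[\lambda_A(\Theta_{00}-\Theta_{10})+\lambda_B(\Theta_{01}-\Theta_{11})\big],
\tag{4}
$$

and symmetrically for $B$. With prefix and suffix products, the total cost is $O(|E|T)$ arithmetic operations.

### D. General tie rules

Assign to each configuration of the neighbors of $i$ its *class* $(U,X,Y)$, where $U$ is the set of infected neighbors. A node of degree $c$ has at most $3^c$ classes. For uniform rates it has $\sum_U(|U|+1)=(c+2)2^{c-1}$.

Take the classes as the basis of a vector space. Let $\xi_k^A$ send $(U,X,Y)$ to $(U\cup\{k\},x_kX,Y)$ if $k\notin U$, and to zero otherwise. Define $\xi^B_k$ likewise, and let $D$ multiply each class by $q_S(X,Y)$. Starting with $\Psi(0)$ equal to the empty class, iterate

$$
\widehat\Psi(t)=\prod_{k\in\partial i}\Big[1+\sum_Km^{k\to i}(t,K)\,\xi^K_k\Big]\Psi(t),\qquad
\Psi(t+1)=D\widehat\Psi(t).
\tag{5}
$$

Expanding the products shows that $\widehat\Psi_{U,X,Y}(t)$ is a sum over the trajectories of the nodes of $U$ that produce this class at time $t$. Each term is the probability of those trajectories times $\prod_{t'<t}q_S$. Therefore Eq. (3) becomes

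$$
m^{i\to j}(t+1,K)=P^i_S(0)\sum_{(U,X,Y):\,j\notin U}\widehat\Psi_{U,X,Y}(t)\,q_K(X,Y)\prod_{k\notin U\cup\{j\}}P_S^{k\to i}(t).
\tag{6}
$$

The last products can be tabulated over subsets. Equations (5) and (6) thus give all marginals with $O(|E|T3^c)$ operations, or $O(|E|Tc2^c)$ for uniform rates.

## III. Lower Bounds for Exact Inference

### A. Size of exact DMP equations

DMP equations replace the past by a fixed number of running variables. We make this precise as follows.

Fix an initially susceptible node $i$ and the rates on its incoming edges. A *history of length $t$* is a list of the values $m^{k\to i}(\tau,K)$, $\tau<t$, produced by some tree and some initial probabilities. In the uniform case the whole tree must have the given rates.

A *closure of size $d$* is a sequence of continuous maps $C_t$ from histories of length $t$ to $\mathbb R^d$ with the following property. For all $T\ge t$, the marginal $P^i_S(T)$ is determined by the value of $C_t$ and the incoming messages at times $t\le\tau<T$.

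Edge variables such as $\phi^{k\to i}_K$ count towards $d$, so Eq. (4) gives a closure of size $3c$. We place no restriction on how the variables are updated or read out.

**Theorem 1.** *Under the resampling rule, let $d$ be the least size of a closure at a node of degree $c\ge4$.*

*(a) For Lebesgue-almost all rates on the incoming edges,*
$$3^{c-2}-2^{c-2}-1\le d\le3^c+c.$$

*(b) For almost all uniform rates, and for all rational $\alpha^A=\alpha^B$,*
$$c\,(2^{c-3}-1)\le d\le(c+2)2^{c-1}+c.$$

The upper bounds come from storing $\Psi$ and the $c$ numbers $P_S^{k\to i}$. The lower bounds are proved in Appendix B. They use horizons exponential in $c$, as they must, because an entire history has only $2ct$ entries.

### B. Hardness for arbitrary algorithms

Theorem 1 concerns schemes that advance step by step. The next result applies to every algorithm and uses only polynomial horizons.

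**Theorem 2.** *Fix a rational tie rule and rational uniform rates $\alpha^A,\alpha^B\in(0,1)$. If $\lambda_S=\lambda_R=0$, all marginals on a tree can be computed with $O(|E|T)$ arithmetic operations. Otherwise, computing $P^i_S(T)$ on trees is #P-hard under polynomial-time Turing reductions, even when the initial condition is deterministic.*

The first statement is Eq. (4), and the second is proved in Appendix C. The hard trees have unbounded degree, which is necessary by Sec. II D.

## IV. Inference with a Prescribed Accuracy

Under resampling, a node rarely survives a large total exposure to infected neighbors. We may therefore restrict Eq. (3) to histories of small exposure. The ages of the neighbors' infections form a partition of that exposure, and an integer $R$ has only $e^{O(\sqrt R)}$ partitions. This gives the first half of the next theorem.

**Theorem 3.** *Consider trees under the resampling rule, with fixed uniform rates $\alpha^A,\alpha^B\in(0,1)$ and arbitrary independent initial conditions.*

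*(a) All marginals up to time $T$ can be computed deterministically within additive error $\varepsilon\le1/2$ using*
$$|E|\,T\,c^3\,e^{O(\sqrt{\log(N/\varepsilon)})}$$
*arithmetic operations. For rational rates, error $2^{-b}$ takes time $2^{O(\sqrt b)}$ times a polynomial in the input length.*

*(b) Let the rates be rational. Suppose that, for every $\delta>0$, error $2^{-b}$ can be achieved in time $2^{\delta\sqrt b}$ times a polynomial in the input length. Then, for every $\delta>0$, the permanent of an arbitrary $n\times n$ matrix of zeros and ones can be computed in time $O(2^{\delta n})$. Time polynomial in $b$ and the input length would imply $\mathrm{FP}=\#\mathrm P$.*

The proofs are in Appendices D and E. For comparison with (a), Monte Carlo simulation needs of order $\varepsilon^{-2}$ runs.

It matters that (b) covers dense matrices. Recent preprints refute the counting exponential time hypothesis [16] and make sparse permanents subexponential (see [17]). For dense matrices the base has been lowered below 2 [17,18], but to our knowledge no subexponential algorithm is known. Reference [18] lists the corresponding question for perfect matchings as open.

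## V. Summary and Future Work

The difficulty met in [1] belongs to the model. The factor $T^{2c}$ can be reduced to $T3^c$, but for almost all rates no exact closure has fewer than a constant times $3^c$ variables. No polynomial-time exact algorithm exists on trees unless $\mathrm{FP}=\#\mathrm P$.

A modeler who is free to choose the tie rule should toss a coin and use Eq. (4). If resampling is required and the rates are uniform, the truncated equations give a guaranteed error on trees at a cost subpolynomial in $1/\varepsilon$.

Two questions remain. Theorem 3 treats the rates as constants, and we have not determined the cost of accuracy when they tend to zero. Its lower bound also uses random initial conditions, and we do not know whether the square root remains optimal for deterministic seeds.

## Appendix A: Arms and Gates

All our constructions have an initially susceptible *hub*. Some of its neighbors are seeded leaves. The other $n$ are the first nodes of disjoint subtrees, called *arms*. We absorb the leaves into the initial values $X_0,Y_0$, so that $U\subseteq[n]$. Only the cavity messages of the arms affect the hub's marginal.

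Fix a horizon $T$, and write $*$ for the event that a neighbor is not infected before time $T$. Replace the messages in Eq. (5) by arbitrary real or complex weights $w_j(t,K)$, add weights $w_j(*)$, and set

$$
F_T(w)=\sum_{(U,X,Y)}\Psi_{U,X,Y}(T)\prod_{j\notin U}w_j(*).
\tag{A1}
$$

This is multilinear in the vectors $w_1,\dots,w_n$. For actual messages it is the hub's survival probability $P_S(T)$. Since $q_S>0$, we may write

$$
\Psi(T)=D^TO_{T-1}\cdots O_0\Psi(0),\qquad
O_t=D^{-t}\prod_j\Big[1+\sum_Kw_j(t,K)\xi_j^K\Big]D^t.
\tag{A2}
$$

Let $g^K_r$ be the message sent by the first node of a path whose nearest seed has status $K$ and lies $r$ edges away. The infection time is a sum of $r$ geometric variables, with generating function

$$
\Big(\frac{\alpha^K\zeta}{1-(1-\alpha^K)\zeta}\Big)^r.
\tag{A3}
$$

Let $g_*$ be the point mass at $*$.

**Lemma 4.** *Every convex combination $\pi_*g_*+\sum_{r<T,K}\pi_{rK}g^K_r$ with $\pi_*>0$ is the message of a path with $T$ nodes. These messages contain an open subset of $\mathbb R^{2T}$, in the coordinates $m(t,K)$, $t<T$.*

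*Proof.* Number the nodes from $0$. Seed node $r$ with $K$ with probability $\pi_{rK}/(\pi_*+\sum_{r'\ge r,K'}\pi_{r'K'})$. The nearest seed is then $(r,K)$ with probability $\pi_{rK}$, and it blocks all seeds behind it. By Eq. (A3), the map $(\pi_{rK})\mapsto(m(t,K))$ is triangular with diagonal entries $(\alpha^K)^r$, so it is invertible. ∎

The next lemma is our main device. For an arm $j$, put $\rho(X,Y)=q_S(X,Y)/q_S(x_jX,Y)$.

**Lemma 5.** *Suppose that $\rho$ takes distinct values, none equal to $1$, on the $J$ pairs $(X,Y)$ that occur in classes with $j\notin U$. Let $\varphi$ be any function of $(X,Y)$, viewed as a diagonal operator. On any $J+1$ consecutive steps there are weights $w_j(t,A)$ of sum zero such that, with all other weights on these steps zero, the operators $O_t$ multiply to the* gate *$1+\xi^A_j\varphi$. The same holds for $B$.*

*Proof.* On these steps $O_t=1+w_j(t,A)\,\xi_j^A\rho^t$. Every product containing $\xi^A_j$ twice vanishes. The operators therefore multiply to

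$$1+\xi_j^A\sum_tw_j(t,A)\rho^t.$$

If the steps begin at $t_0$, choose the polynomial $\sum_tw_j(t,A)\zeta^{t-t_0}$ by Lagrange interpolation. It should vanish at $\zeta=1$ and equal $\varphi\rho^{-t_0}$ at each of the $J$ values $\zeta=\rho$. ∎

When ties are settled by a coin, $\rho$ is the constant $x_j$ and the lemma does not apply.

## Appendix B: Lower Bound on the Size of a Closure

Give the hub one $A$-leaf, one $B$-leaf and $n=c-2$ arms. We use the following condition.

**(G)** Among the classes, each of the numbers $(Y-1)/X$ and $(X-1)/Y$ determines $(X,Y)$, and $(X,Y)$ determines $|U|$.

In case (a), distinct configurations give distinct rational functions of the rates. Hence, for almost all rates, (G) holds and each class is a single configuration.

In case (b), $(X,Y)=(x^a,y^{a'})$ with $a,a'\ge1$, and again (G) holds for almost all $x,y$. If $x=y$ is rational, take a prime dividing its numerator. The valuation of $(x^{a'}-1)/x^a$ at this prime determines $a$, and the value then determines $a'$. So (G) holds here too.

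By Eq. (2),
$$\rho=1+\frac{x_j-1}{1+(Y-1)/X}>1,$$
and symmetrically for $B$. Thus (G) makes all the gates of Lemma 5 available.

Let $\mathcal K$ be the set of classes with $U\ne\emptyset,[n]$. It has $3^n-2^n-1$ elements in case (a) and $(n+2)(2^{n-1}-1)$ in case (b). We show that $d\ge|\mathcal K|$.

*Every vector can be written.* Let $\Pi_{X,Y}$ project onto the classes with pair $(X,Y)$. The projector $\Pi_0=\Pi_{X_0,Y_0}$ selects only the empty class. We claim that $1+\omega\mu\Pi_0$ is a product of gates for every real $\omega$ and every nonconstant monomial $\mu$ in the $\xi_j^K$ with distinct indices $j$. The number of gates does not depend on $\omega$.

For degree one this is Lemma 5. For the induction step, put $P=\mu\Pi_0$ and $Q=\omega\xi^K_j\Pi_{X,Y}$, where $(X,Y)$ is the pair of $\mu\Psi(0)$. Then $P^2=Q^2=PQ=0$, so

$$(1+Q)(1+P)(1-Q)(1-P)=1+QP=1+\omega\,\xi_j^K\mu\,\Pi_0.$$

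Apply one such operator for each class in $\mathcal K$, and let $T_1$ be the total number of steps. Each operator adds an arbitrary multiple of its class. By Eq. (A2), the polynomial map

$$f:\mathbb R^{2nT_1}\to\mathbb R^{\mathcal K},\qquad w\mapsto(\Psi_\kappa(T_1))_{\kappa\in\mathcal K},$$

is onto. By Sard's theorem its Jacobian has full rank somewhere. As the minors are polynomials, it has full rank on a dense open set.

*Every coordinate can be read.* From now on set $w_j(*)=1-\sum_{t,K}w_j(t,K)$. Let $\kappa=(U,X,Y)\in\mathcal K$ and $[n]\setminus U=\{j_1,\dots,j_k\}$. After time $T_1$, apply the gates

$$1+z\xi^A_{j_1}\Pi_{X,Y},\quad1+z\xi^A_{j_2},\quad\dots,\quad1+z\xi^A_{j_k},$$

and pad with zero weights up to a horizon $T$ common to all $\kappa$. The gate weights sum to zero, so the $w_j(*)$ do not depend on $z$.

A class $(U',X',Y')$ at time $T_1$ contributes to the coefficient of $z^k$ in $F_T$ only if $U'\subseteq U$ and $(X',Y')=(X,Y)$. By (G), that class is $\kappa$. After the gates all arms are infected, so no factor $w_j(*)$ appears. The coefficient is therefore a nonzero constant times $\Psi_\kappa(T_1)$.

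*Conclusion.* By Lemma 4, the histories of length $T$ contain a product $\mathcal O_1\times\mathcal O_2$ of nonempty open sets, split at time $T_1$. Suppose two points of $\mathcal O_1$ have the same value of $C_{T_1}$. They give the same $F_T$ for all continuations in $\mathcal O_2$. Since $F_T$ is a polynomial, they do so for all real continuations. By the previous step they have the same image under $f$.

At a point of $\mathcal O_1$ where the Jacobian has full rank, $f$ has a continuous local right inverse, defined on an open ball of $\mathbb R^{\mathcal K}$. Its composition with $C_{T_1}$ is a continuous injection of that ball into $\mathbb R^d$. Invariance of domain gives $d\ge|\mathcal K|$. ∎

## Appendix C: Hardness with Deterministic Seeds

We reduce from the permanent of an $n\times n$ matrix $M$ of zeros and ones, which is #P-hard [11]. Write $\alpha=\alpha^A$.

The arms now contain only $A$-seeds, so we drop the label $K$. A class is then just a subset $U$, and we call $|U|$ its *level*. Let $s(a)$ be the value of $q_S$ at level $a$, let $\rho_a=s(a)/s(a+1)$, and let $\Pi_a$ project onto level $a$. Finally, let $H(w)$ be the coordinate of $\Psi$ at $U=[n]$ at the final time.

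### 1. Choosing the leaves

Assume $\lambda_S+\lambda_R>0$. Give the hub $n_B$ leaves of status $B$, and put $v=(1-\alpha^B)^{n_B}$. As a function of $u=u_A$, the survival probability in Eq. (1) is

$$f(u)=\frac{uv+\lambda_S(1-u)(1-v)}{1-\lambda_R(1-u)(1-v)}.$$

The equation $f(0)=f(1)$ reads $\lambda_S(1-v)=v-\lambda_Rv(1-v)$. It is at most quadratic in $v$ and fails at $v=1$. So it fails for some $n_B\in\{1,2,3\}$, and then $f$ is an injective Möbius function.

If $f(u)/f((1-\alpha)u)$ were constant, the zero and the pole of $f$ would lie in $\{0,\infty\}$. Since $f(0)$ is finite, we would have $f(u)=vu$, which forces $\lambda_S=\lambda_R=0$. The ratio is thus a nonconstant rational function. It is injective and different from $1$ on some interval $(0,u_0]$.

Add a fixed number $n_A$ of $A$-leaves with $(1-\alpha)^{n_A}\le u_0$. The $s(a)$ are then distinct, and the $\rho_a$ satisfy the hypothesis of Lemma 5.

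### 2. The permanent with signed weights

Index the columns of $M$ by $a=0,\dots,n-1$. For each $a$ in increasing order, apply the gates $1+M_{ja}\xi_j\Pi_a$ for $j=1,\dots,n$. This takes $T_0=n^2(n+1)$ steps, and the weights are rationals computable in polynomial time. Level $a$ can be left only through a gate of column $a$, and each arm can be used only once. Hence

$$
H(w)=s(n)^{T_0}\operatorname{per}M.
\tag{C1}
$$

It remains to evaluate this quantity using deterministic seeds.

Put $T=T_0+n$. For $t\le T$, express $F_t$ through the tail probabilities $\theta_j(\tau)=\Pr(\tau_j>\tau)$ by setting

$$w_j(\tau)=\theta_j(\tau-1)-\theta_j(\tau),\qquad w_j(*)=\theta_j(t-1),\qquad\theta_j(-1)=1.$$

Call the result $\Phi_t(\theta)$. For an $n\times T$ matrix $W$, define

$$Q_t(W)=\frac{d^n}{dz^n}\Phi_t\big(e^{-zW}\big)\Big|_{z=0},$$

with the exponential taken entrywise. Let $\Delta$ be the $T$th power of the product of the denominators of $s(0),\dots,s(n)$. Then $\Delta\Phi_t$ has integer coefficients. So $\Delta Q_t$ is a homogeneous polynomial of degree $n$ with integer coefficients.

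Extend the weights of Eq. (C1) by zero, and put $W^0_{j\tau}=\sum_{\tau'\le\tau}w_j(\tau')$. The increments of $\theta=e^{-zW^0}$ equal $zw_j(\tau)+O(z^2)$, and they vanish identically for $\tau\ge T_0$. Passing from horizon $T_0$ to $T_0+r$ therefore multiplies the contribution of level $a$ by $s(a)^r$.

Choose $\beta_0,\dots,\beta_n$ such that $\sum_r\beta_rs(a)^r$ is $1$ for $a=n$ and $0$ for $a<n$. Only level $n$ survives in $\sum_r\beta_r\Phi_{T_0+r}$, and it contributes $z^nH(w)+O(z^{n+1})$. Thus

$$
\sum_{r=0}^n\beta_r\,Q_{T_0+r}(W^0)=n!\,s(n)^{T_0}\operatorname{per}M.
\tag{C2}
$$

### 3. Evaluating $Q_t$ on a lattice

Let $\mathbf k=(k_{jr})$ be an $n\times T$ matrix with entries in $\{0,\dots,P\}$, and let $L$ be a large integer. For $z\in\{0,\dots,n\}$ build the following tree. To the $j$th neighbor of the hub attach, for each $0\le r<T$, exactly $zk_{jr}$ paths with $L+r$ edges. Seed their far ends with $A$, and leave all other arm nodes susceptible.

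In the cavity process no neighbor is infected before time $L$. With $\epsilon=\alpha^L$, Eq. (A3) gives

$$
\Pr(\tau_j>L+\tau)=\prod_r(1-\epsilon h_{r\tau})^{zk_{jr}},\qquad
h_{r\tau}=\sum_{\tau'=r}^{\tau}\binom{L+\tau'-1}{\tau'-r}\alpha^r(1-\alpha)^{\tau'-r}.
$$

Call these tails $\theta^{z,\epsilon}$. The hub's marginal at time $L+t$ is $s(0)^L\Phi_t(\theta^{z,\epsilon})$. So $n+1$ queries give the value at $\epsilon=\alpha^L$ of

$$\Lambda(\epsilon)=\sum_{z=0}^n(-1)^{n-z}\binom nz\Phi_t(\theta^{z,\epsilon}).$$

Hold $h$ fixed and treat $\epsilon$ as a variable. The coefficient of $\epsilon^d$ in $(1-\epsilon h_{r\tau})^{zk_{jr}}$ is a polynomial in $z$ of degree at most $d$. Its $z^d$ term agrees with that of $e^{-z\epsilon k_{jr}h_{r\tau}}$. Sums and products preserve both properties. An $n$th difference kills polynomials of degree below $n$, so

$$\Lambda(\epsilon)=Q_t(\mathbf kh)\,\epsilon^n+O(\epsilon^{n+1}).$$

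To bound the remainder, note that $h_{r\tau}\le\bar h=T(L+T)^T$. On the complex disk $|\epsilon|\le\epsilon_0=1/(nPT\bar h)$ all tails have modulus less than $3$. Hence $|\Lambda|\le(12(T+1))^n$ there. For $0<\epsilon\le\epsilon_0/2$, Cauchy's estimate gives

$$\big|\epsilon^{-n}\Lambda(\epsilon)-Q_t(\mathbf kh)\big|\le2\,(12(T+1))^n\,\epsilon\,\epsilon_0^{-n-1}.$$

At $\epsilon=\alpha^L$ the right side is at most $\alpha^L2^{O(nT\log(L+T)+n\log P)}$.

If $\alpha$ has denominator $q$, then $\Delta q^{nT}Q_t(\mathbf kh)$ is an integer, and the factor $\Delta q^{nT}$ does not depend on $L$. For a suitable $L$ polynomial in $n$ and $\log P$, we have $\epsilon\le\epsilon_0/2$ and the error is below $1/(2\Delta q^{nT})$. Rounding then recovers $Q_t(\mathbf kh)$ exactly.

### 4. Chinese remaindering

Discard every prime that divides $\Delta$, the numerator or denominator of $\alpha$, the numerator of $n!\,s(n)^{T_0}$, or a denominator of some $\beta_r$ or $W^0_{j\tau}$. These integers have polynomial total length, so only polynomially many primes are lost. We can thus find remaining primes, all below a polynomial bound $P$, whose product exceeds $n!$. Fix $L$ for this $P$.

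The matrix $h$ is triangular, with entries in $\mathbb Z[\alpha]$ and diagonal entries $\alpha^r$. It is therefore invertible modulo each chosen prime $p$. Solve $\mathbf kh\equiv W^0\pmod p$ with $0\le k_{jr}<p$. Then $Q_t(\mathbf kh)\equiv Q_t(W^0)\pmod p$, and Eq. (C2) gives $\operatorname{per}M$ modulo $p$.

Since $0\le\operatorname{per}M\le n!$, these residues determine the permanent. All the trees and horizons have polynomial size. ∎

## Appendix D: Truncated Equations

Let $x=1/(1-\alpha^A)$, $y=1/(1-\alpha^B)$ and $x_0=\min(x,y)>1$. Since $X+Y-1\ge\max(X,Y)\ge\sqrt{XY}$, Eq. (2) gives $q_S\le x_0^{-|U|/2}$. Define the *exposure*

$$\mathcal E_t=\sum_{t'<t}|U_{t'}|=\sum_{k:\,\tau_k\le t}(t-\tau_k).$$

Given the neighbors' trajectories, the node survives to time $t$ with probability at most $x_0^{-\mathcal E_t/2}$.

Put $R=\lceil2\log(2N/\varepsilon)/\log x_0\rceil$. In Eq. (3), keep only the trajectories with $\mathcal E_t\le R$. Round each message entry down to a multiple of $\varepsilon/(4N(T+1))$. Assign the missing mass to the event of no infection by time $T$, so that messages remain probability distributions.

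*Error.* Mass is lost to truncation only if the node survives until the exposure first exceeds $R$. This has probability at most $x_0^{-R/2}\le\varepsilon/(2N)$. Rounding moves at most another $\varepsilon/(2N)$.

The exact update applies a Markov kernel to the product of the incoming messages. It therefore turns incoming total variation errors into an error no larger than their sum. By induction, each message has error at most $\varepsilon/N$ times the number of nodes in its branch. Each marginal has error at most $\varepsilon$.

*Cost.* For each message and each $t$, expand

$$\prod_k\Big[P_S^{k\to i}(t)+\sum_{r=0}^{\min(t,R)}\sum_Km^{k\to i}(t-r,K)\,\zeta_{r,K}\Big]$$

one factor at a time. Give the variable $\zeta_{r,K}$ weight $r$, and discard monomials of weight above $R$. A monomial records how many neighbors have each age and status. Its weight is $\mathcal E_t$, and it determines the quantity inside the expectation in Eq. (3).

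The exponents of $\zeta_{0,A}$ and $\zeta_{0,B}$ have at most $(c+1)^2$ possible values. The other exponents describe two partitions of integers at most $R$. An integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions [19], so there are $c^2e^{O(\sqrt R)}$ monomials. There are at most $c$ factors, each with $O(R)$ terms. This proves the operation count in Theorem 3(a).

For rational rates and $\varepsilon=2^{-b}$, the $O(c^2)$ transition probabilities have a common denominator of polynomial length. Together with the rounding, this keeps all numbers of length polynomial in $b$ and the input. Finally, $\sqrt{b+\log_2N}\le\sqrt b+\sqrt{\log_2N}$ gives the time bound. ∎

## Appendix E: Lower Bound on the Cost of Accuracy

We keep the notation of Appendix C. For the resampling rule a single $B$-leaf suffices, and

$$s(a)=\frac1{x^a+y-1},\qquad\rho_a=x-\frac{(x-1)(y-1)}{x^a+y-1}.$$

Thus $1<\rho_0<\dots<\rho_{n-1}<x$. The gaps between these numbers, and $s(n)$, are at least $2^{-O(n)}$.

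### 1. Simulating complex weights

**Lemma 6.** *Let the weights $w_j(t)$, $t<T$, have rational real and imaginary parts and modulus at most $B\ge2$. Then $H(w)$ can be computed within error $\eta$, in polynomial time, from $(n+1)^2$ marginals $P_S(T)$ on trees with $nT+2$ nodes. It suffices to know each marginal within $\eta\,2^{-O(n(T+\log B+\log n))}$.*

*Proof.* First let $w$ be real. Set $w_j(*)=0$, so that $H(w)=F_T(w)$. Write $w_j=\sum_r\gamma_{jr}g_r$, with $r\in\{0,\dots,T-1,*\}$.

Inverting Eq. (A3) shows that, for $r<T$, $\gamma_{jr}$ is the coefficient of $\sigma^r$ in

$$\sum_tw_j(t)\Big(\frac\sigma{\alpha+(1-\alpha)\sigma}\Big)^t.$$

This function is bounded by $TB$ on $|\sigma|\le\alpha/2$, so $|\gamma_{jr}|\le TB(2/\alpha)^T$. Also $\gamma_{j*}=-\sum_{r<T}\gamma_{jr}g_r(*)$. All coefficients are therefore bounded by $\Gamma=\lceil T^2B(2/\alpha)^T\rceil$.

For $z=\Gamma+1,\dots,\Gamma+n+1$, the vector $w_j+z\sum_rg_r$ is a message from Lemma 4 times a positive factor at most $(T+1)(2\Gamma+n+1)$. The value of $F_T$ at these vectors is a polynomial in $z$ of degree at most $n$. Extrapolate it to $z=0$. The Lagrange coefficients are at most $(\Gamma+n+1)^n$, which gives the stated amplification of errors.

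For complex $w$, evaluate $H(\operatorname{Re}w+z\operatorname{Im}w)$ at $z=0,\dots,n$ and extrapolate to $z=\sqrt{-1}$. These Lagrange coefficients are at most $(n+1)^n$. ∎

By Lemma 6 and Eq. (C1), polynomially many bits of precision determine the permanent. This proves the last sentence of Theorem 3(b).

The first assertion requires $b=O(n^2)$, and hence a horizon $O(n)$. We must therefore process a whole column of $M$ in a bounded number of steps.

### 2. A gate for a whole column

Fix an integer $\ell\ge2$ and a *window* of $\ell+1$ consecutive levels. Let $e_{a',a}$ denote the matrix units on the window, and put $\mathsf R_t=\sum_a\rho_a^t\,e_{a+1,a}$. A *pulse* is a sequence of complex numbers $z_0,\dots,z_{L-1}$. Its *matrix* is

$$\exp(z_{L-1}\mathsf R_{L-1})\cdots\exp(z_0\mathsf R_0).$$

Delaying a pulse by $t_0$ steps and scaling it by $\mu$ multiplies the entry $(a+k,a)$ of its matrix by

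$$
\mu^k(\rho_a\cdots\rho_{a+k-1})^{t_0}.
\tag{E1}
$$

**Lemma 7.** *For every transition $a\to a+1$ in the window, some pulse of length $\ell^\ell$ has matrix exactly $1+e_{a+1,a}$. For fixed $\ell$, its entries have modulus at most $2^{O(n)}$ and can be computed to any polynomial number of bits in polynomial time.*

*Proof.* Put $Z=e_{a+1,a}$. Say that a pulse has *order $k$* if its matrix differs from $1+Z$ only on the $k$th and lower subdiagonals.

The coefficients of the polynomial

$$\prod_{a'\ne a}\frac{\zeta-\rho_{a'}}{\rho_a-\rho_{a'}},$$

where $a'$ runs over the transitions in the window, form a pulse of order $2$ and length $\ell$. They have modulus at most $2^{O(\ell n)}$.

Take a pulse of length $L$ and order $k$, with $2\le k\le\ell$. Let $\omega$ run over the products $\rho_{a'}\cdots\rho_{a'+k-1}$ in the window, and write

$$\prod_\omega(\zeta-\omega^L)=\sum_{i=0}^J\nu_i\zeta^i,\qquad J\le\ell-1,\quad\nu_J=1.$$

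Choose complex numbers $\mu_i$ with $\mu_i^k=\nu_i$. Concatenate $J+1$ copies of the pulse, scaling copy $i$ by $\mu_i$.

Since $Z^2=0$, cross terms between different copies lie strictly below the $k$th subdiagonal. By Eq. (E1), each entry on that subdiagonal is multiplied by $\sum_i\nu_i\omega^{iL}=0$. The first subdiagonal becomes $\gamma Z$, where $\gamma=\sum_i\mu_i\rho_a^{iL}$.

The mean of $|\gamma|^2$ over the $k$ choices of $\mu_J$ is at least $\rho_a^{2JL}\ge1$. We can thus find numerically a choice with $|\gamma|\ge1/2$. Scaling by $1/\gamma$ gives a pulse of order $k+1$ and length at most $\ell L$.

Order $\ell+1$ means that the matrix is exact. It is reached with length at most $\ell^\ell$, and we pad with zeros. Since $\rho_{a'}<x$, all scaling factors are bounded in terms of $\ell$ and $x$. The construction uses a bounded number of arithmetic operations and root extractions, so it can be carried out to the required precision. ∎

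### 3. The reduction

Pad $M$ with an identity block so that $\ell$ divides $n$. Split the columns into $n/\ell$ consecutive blocks. Block $g$ has the window $\{(g-1)\ell,\dots,g\ell\}$ and a variable $v_g$.

Treat the columns in increasing order. For column $a$ in block $g$, take the pulse of Lemma 7, delay it to start at $t_0=a\ell^\ell$, and scale it by $\rho_a^{-t_0}$. By Eq. (E1), its matrix is unchanged. If its entry at time $t$ is $z_t$, set

$$w_j(t)=v_gM_{ja}z_t.$$

The horizon is $T=n\ell^\ell$.

Put $\Xi_a=\sum_jM_{ja}\xi_j$, and let $\rho$ be the diagonal operator with value $\rho_{a'}$ at level $a'$. Since $\xi_j^2=0$, during this pulse we have $O_t=\exp(z_tv_g\Xi_a\rho^t)$. The pulse therefore acts from level $a'$ to level $a''$ of its window as $(v_g\Xi_a)^{a''-a'}$ times the entry $(a'',a')$ of its matrix. Within the window it is exactly $1+v_g\Xi_a\Pi_a$.

The quantity $H$ is a homogeneous polynomial of degree $n$ in the $v_g$. In the coefficient of $\prod_gv_g^\ell$, each block raises the level by exactly $\ell$, so each block stays within its window. That coefficient is

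$$s(n)^T\,[\xi_1\cdots\xi_n]\prod_a\Xi_a=s(n)^T\operatorname{per}M.$$

Every other monomial of degree $n$ has some exponent below $\ell$. Taking the $\ell$th finite difference in every $v_g$ and dividing by $(\ell!)^{n/\ell}$ thus isolates this coefficient. This uses $(\ell+1)^{n/\ell}$ values of $H$, with coefficients whose absolute values sum to at most $2^n$.

It suffices to know each value within $\eta=s(n)^T2^{-n-2}$. Since $H$ is a sum of $T^n$ products of $n$ weights, with coefficients at most $1$, rounding the weights to polynomially many bits changes it by less than $\eta/2$.

For fixed $\ell$ we have $T=O(n)$, $\log B=O(n)$ and $\log(1/\eta)=O(n^2)$. By Lemma 6, the marginals are needed to at most $C_\ell n^2$ bits, for a constant $C_\ell$. An inference algorithm with time $2^{\delta'\sqrt b}$ times a polynomial then computes the permanent in time

$$(\ell+1)^{n/\ell}\;2^{\delta'\sqrt{C_\ell}\,n}\;\operatorname{poly}(n).$$

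Given $\delta>0$, choose $\ell$ with $\log_2(\ell+1)/\ell<\delta/3$, and then $\delta'$ with $\delta'\sqrt{C_\ell}<\delta/3$. The time is $O(2^{\delta n})$. ∎
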